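# Achieving Zero Constraint Violation with One Representable Policy via a Conservative Dual Certificate Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted constrained Markov decision processes (CMDPs) with arbitrary state spaces and general policy parametrization. The zero-violation guarantee of Bai, Bedi and Aggarwal assumes that the policy class is compatible with the advantage function at every parameter, and that it approximates every policy. We replace both assumptions by the requirement that the class contain, up to a small error, *one* policy: the entropy-regularized optimum of the conservative problem. The agent is given a safe baseline that covers this policy, and may restart rollouts from visited states. With $\tilde O(\epsilon^{-4})$ rollouts, our algorithm returns a single policy in the class that is $\epsilon$-optimal and exactly feasible. It executes only feasible policies, uses no critic, and has sample complexity polynomial in the number of constraints. We prove a matching $\tilde\Omega(\epsilon^{-4})$ lower bound for all adaptive algorithms. The sample complexity becomes exponential if restarts are removed, or if coverage is weakened to coverability.

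## 1 Introduction

A CMDP asks an agent to maximize a discounted reward while keeping several other discounted sums nonnegative. In large state spaces the policy comes from a parametrized class, such as a neural network. Guarantees should then depend on the size of the class and not on the number of states.

In safety-critical applications even a small violation is unacceptable. Bai, Bedi and Aggarwal (2023) obtained zero violation, on average over the iterates, by applying a natural policy gradient (NPG) primal-dual method to a problem with tightened constraints. Besides Fisher non-degeneracy, they use two assumptions on the class. *Compatibility* (their Assumption 4) says that the score functions fit the Lagrangian advantage at every parameter and every multiplier. *Universality* (their Assumption 5) says that the class approximates every stationary policy. They asked how the two are related and whether they can be removed.

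Both assumptions are strong. Universality essentially requires a tabular class. Compatibility, with bounded scores and uniform Fisher non-degeneracy, forces even the initial policy to lie within the error floor of the optimum (Naskar et al. 2026). In supervised learning, by contrast, the class only has to contain the one predictor being sought. This leads to the question: *can zero constraint violation be achieved when the class represents only the policy that we want to learn?*

The obstacle is that a primal-dual method passes through many multipliers and policies, and the class may represent none of them. Our Conservative Dual Certificate Algorithm (C-DCA) avoids these intermediate problems. Our contributions are the following.

- **One policy suffices.** Given a covering baseline and restarts, C-DCA achieves zero violation during learning and at the output with $\tilde O(\epsilon^{-4})$ rollouts (Theorem 1). A variant uses only baseline data and polynomially many weighted log-likelihood maximizations (Theorem 2).
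- **The two earlier assumptions have a common consequence.** Compatibility and universality are incomparable. Each implies our condition, with compatibility measured in the uniform norm (Theorem 3).
- **The result is tight.** The exponent 4 is optimal, and neither restarts nor the covering baseline can be dropped (Theorem 4).

| Algorithm | Main assumptions | Samples | Constraint violation |
|---|---|---|---|
| NPG-PD (Ding et al. 2020) | compatibility | $O(\epsilon^{-6})$ | $\epsilon$, averaged |
| C-NPG-PDA (Bai et al. 2023) | compatibility, Fisher, universality | $\tilde O(\epsilon^{-4})$ | zero, averaged |
| PD-ANPG (Mondal and Aggarwal 2024) | compatibility, Fisher | $\tilde O(\epsilon^{-2})$ | $\epsilon$, averaged |
| LB-SGD (Ni and Kamgarpour 2025) | compatibility, relaxed Fisher, constraint qualification | $\tilde O(\epsilon^{-6})$ | zero, every iterate |
| **C-DCA (Theorem 1)** | **one representable, covered policy** | $\tilde O(\epsilon^{-4})$ | **zero, every episode and output** |
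| **Lower bound (Theorem 4)** | same as C-DCA | $\tilde\Omega(\epsilon^{-4})$ | zero, output only |

*Table 1: Results for general parametrization. The earlier algorithms take gradient steps, whereas ours requires optimization over the class.*

## 2 Related Work

**Policy Gradient for Constrained Reinforcement Learning.** The earlier methods in Table 1 build on the transferred approximation error of Agarwal et al. (2021), as does the last-iterate method of Mondal and Aggarwal (2026). Universality comes from the duality analysis of Paternain et al. (2019). We take the conservative tightening from Bai et al. (2023).

**Learning from Realizability.** Without constraints, Krishnamurthy, Li and Sekhari (2025) and Li (2026) prove lower bounds for learning with a policy class alone. The former also give a positive result for Block MDPs. With restarts, Mhammedi, Foster and Rakhlin (2024) learn under $Q^*$-realizability and coverability, and Foster, Mhammedi and Rohatgi (2025) learn when the regularized $Q^*$ is linear. Zhan et al. (2022) need only single-policy coverage, but require value and density-ratio classes. A Lagrangian reduction to any of these methods would require realizability at every multiplier it visits.

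**Techniques.** A regularized optimal policy determines the reward up to potential shaping. This fact underlies path consistency learning (Nachum et al. 2017) and policy-only methods for deterministic dynamics (Xie et al. 2024). Modelling only the advantage goes back to Murphy (2003). Our multiscale sampling is Levin's work investment strategy (see Goldreich 2017), and our second stage uses clipped importance weights (Bottou et al. 2013). Our lower bounds hide latent states behind random names, as in Foster et al. (2022) and Krishnamurthy et al. (2025).

## 3 Problem Formulation

Consider a CMDP $(\mathcal S,\mathcal A,P,r,g,\gamma,\rho)$ with a measurable state space and finitely many actions. The reward satisfies $r\in[0,1]$, and the constraint functions satisfy $g^i\in[-1,1]$ for $i\in[I]$. Put $H=1/(1-\gamma)$. For a bounded function $f(s,a)$, let $J_f(\pi)=\mathbf E\sum_t\gamma^tf(s_t,a_t)$ with $s_0\sim\rho$. The problem is
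$$J^*=\sup_\pi J_r(\pi)\quad\text{s.t.}\quad J_{g^i}(\pi)\ge0\quad\forall i\in[I].$$

A *rollout* follows a policy and stops with probability $1-\gamma$ after each action. Its last state-action pair has the occupancy law $\nu^\pi$, so $J_f(\pi)=H\,\mathbf E_{\nu^\pi}f$. We write $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{TV}(\pi,\pi')$ for divergences between the laws of whole rollouts. For stationary policies, the chain rule gives
$$\mathrm{KL}(\pi\|\pi')=H\,\mathbf E_{s\sim\nu^\pi}\mathrm{KL}\big(\pi(\cdot|s)\|\pi'(\cdot|s)\big).$$

The agent observes $r$ and $g$ only at visited pairs. It may begin a rollout from $\rho$, or *restart* from a state it has already visited. The sampler of Bai et al. (2023) uses the same access when it estimates $Q$ and $V$ from one state.

**Assumption 1 (Slater baseline).** A stationary policy $\bar\pi$ and $\varphi\in(0,H]$ are known, with $J_{g^i}(\bar\pi)\ge\varphi$ for all $i$.

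Let $\bar\nu=\nu^{\bar\pi}$, and let $A_f=Q_f^{\bar\pi}-V_f^{\bar\pi}$ be the advantage of the baseline for reward $f$. The performance difference lemma (Kakade and Langford 2002) states that
$$J_f(\pi)=J_f(\bar\pi)+H\,\mathbf E_{\nu^\pi}A_f.\tag{1}$$
For bounded $V$, telescoping gives
$$f=V-\gamma PV\quad\Longrightarrow\quad A_f=0\ \text{ and }\ J_f(\pi)=\mathbf E_\rho V\ \text{ for every }\pi.\tag{2}$$

## 4 Proposed Approach

We first define the one policy that the class must represent, and then give the algorithm. All proofs are in the Appendix.

### 4.1 The Regularized Conservative Problem and Its Properties

We use either of two entropies $h$ on action distributions. Each has a loss $\ell\ge0$ with $h(p)=\sum_ap_a\ell(p,a)\le h_{\max}$.

- *Shannon:* $\ell(p,a)=-\log p_a$ and $h_{\max}=\log|\mathcal A|$.
- *Tsallis:* $\ell(p,a)=2/\sqrt{p_a}+2\sum_b\sqrt{p_b}-4$, so that $h(p)=4\sum_b\sqrt{p_b}-4$, and $h_{\max}=4\sqrt{|\mathcal A|}$.

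The second is needed only for the comparison with universality. In both cases $\sum_aq_a\ell(p,a)-h(q)$ is the Bregman divergence of $-h$. The Hessian of $-h$ dominates $\mathrm{diag}(1/p_a)$, so this divergence is at least $\mathrm{KL}(q\|p)$. Write $\ell_\pi(s,a)=\ell(\pi(\cdot|s),a)$ and $\mathcal H(\pi)=H\,\mathbf E_{s\sim\nu^\pi}h(\pi(\cdot|s))$. Then
$$J_{\ell_{\pi'}}(\pi)\ge\mathcal H(\pi)+\mathrm{KL}(\pi\|\pi'),\quad\text{with equality if }\pi'=\pi.\tag{3}$$

Fix a temperature $0<\tau\le\min\{1,1/h_{\max}\}$ and a margin $0\le\kappa\le\varphi/2$. The regularized conservative problem is
$$\max_\pi\ J_r(\pi)+\tau\mathcal H(\pi)\quad\text{s.t.}\quad J_{g^i}(\pi)\ge\kappa\quad\forall i\in[I].\tag{4}$$
Define $r_\lambda=r+\sum_i\lambda_i(g^i-\kappa/H)$ and $\Lambda=4H/\varphi$.

**Lemma 1.** Problem (4) has a solution $\pi^\dagger$, with value $v^\dagger$, a multiplier $\lambda^\dagger\ge0$ with $\|\lambda^\dagger\|_1\le\Lambda$, and a bounded function $V^\dagger$, such that
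$$r_{\lambda^\dagger}+\tau\ell_{\pi^\dagger}=V^\dagger-\gamma PV^\dagger,\qquad\mathbf E_\rho V^\dagger=v^\dagger.\tag{5}$$
Moreover, $J_r(\pi^\dagger)\ge J^*-\Lambda\kappa-\tau Hh_{\max}$.

We call $\pi^\dagger$ the *target*. For a class $\{\pi_\theta:\theta\in\Theta\}$ of policies with bounded losses, define the shaped rewards
$$f_{\theta,\lambda}=r_\lambda+\tau\ell_{\pi_\theta}.$$

**Lemma 2 (Dual certificate).** For every $\theta$ and $\lambda\ge0$, the function $f=f_{\theta,\lambda}$ satisfies
$$v^\dagger+\tau\,\mathrm{KL}(\pi^\dagger\|\pi_\theta)\le J_f(\bar\pi)+H\,\mathbf E_{\nu^{\pi^\dagger}}A_f.$$

By (2) and (5), the right side equals $v^\dagger$ at the pair $(\pi^\dagger,\lambda^\dagger)$, where $A_f$ vanishes. Minimizing it jointly over $\theta$ and $\lambda$ therefore imitates the target without demonstrations. Both $J_f(\bar\pi)$ and $A_f$ are linear in $f$ and involve only the baseline. One set of rollouts thus evaluates all pairs $(\theta,\lambda)$, with no importance weights and no critic. The algorithm replaces the unknown expectation by a measured bound on $|A_f|$.

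### 4.2 Dual Certificate Method with Zero Constraint Violation

Let $B=6H(\Lambda+2)$. We take $\Theta$ finite, with $\tau\ell_{\pi_\theta}\le B/2$ for all $\theta$; Remark 2 explains why this loses little. Then $|f_{\theta,\lambda}|\le B$ whenever $\|\lambda\|_1\le\Lambda$.

For $N=2^L\ge2$, let $\mathcal F$ be the set of all $f_{\theta,\lambda}$ with $\lambda\in(\mathbb Z_{\ge0}/N)^I$ and $\|\lambda\|_1\le\Lambda$. For a confidence level $\delta\in(0,1)$, set
$$\iota=\log\frac{16N(I+2)|\Theta|}{\delta}+I\log(1+\Lambda N),\qquad c_j=2HB\sqrt{\iota/2^j}.$$

**Algorithm 1: Conservative Dual Certificate Algorithm (C-DCA)**

*Input:* $\Theta,\bar\pi,\tau,\kappa,\delta,N$ and a coverage bound $C\ge1$.

*Stage 1.*

1. Draw $N$ rollouts of $\bar\pi$. Let $\hat J(f)$ be the average of $Hf$ over their last pairs.
2. For $j=0,\dots,L$, draw a sample $X_j$ of $N/2^j$ independent pairs from $\bar\nu$. For each $x=(s,a)\in X_j$, restart $\bar\pi$ from $(s,a)$ and from $s$, each $2^j$ times. Let $\hat A_f(x)$ be the difference between the two averages of $Hf$ over last pairs.
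3. Put $\hat R(f)=\max_j\max_{x\in X_j}(|\hat A_f(x)|-c_j)_+$. Let $\hat\pi$ be the policy of a minimizer over $\mathcal F$ of
$$U(f)=\hat J(f)+H\sqrt C\,\hat R(f).$$

*Stage 2.*

4. In each of $N$ episodes, toss a fair coin. Roll out $\hat\pi$ on heads and $\bar\pi$ on tails. Set $W_\theta=2\min\{2,\prod_t\pi_\theta(a_t|s_t)/\hat\pi(a_t|s_t)\}$ on heads and $W_\theta=0$ on tails.
5. Put $m_0=r$ and $m_i=(1+g^i)/2$. Let $\hat\mu_i(\theta)$ be the average of $W_\theta\,m_i(\text{last pair})$, minus $\sqrt{8\iota/N}$.
6. Output a policy $\pi_\theta$ maximizing $\hat\mu_0(\theta)$ subject to $\hat\mu_i(\theta)\ge1/2$ for all $i\in[I]$. If there is none, output $\bar\pi$.

The algorithm uses at most $(2L+6)N$ rollouts, each of expected length $H$.

## 5 Sample Complexity Results

The optimality guarantee needs two assumptions. Both concern only the target.

**Assumption 2 (Coverage).** $\nu^{\pi^\dagger}\le C\bar\nu$.

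**Remark 1.** This compares state-action marginals. The likelihood ratio of whole trajectories may still be exponential in $H$, so importance sampling from the baseline does not suffice. Earlier analyses account for distribution shift inside the transferred error.

**Assumption 3 (One representable policy).** There are $\theta^\circ\in\Theta$ and a bounded $V$ with
$$\|f_{\theta^\circ,\lambda^\dagger}+\gamma PV-V\|_\infty\le\epsilon_{\rm app}.$$

By (5), this holds with $\epsilon_{\rm app}=\tau\|\ell_{\pi_{\theta^\circ}}-\ell_{\pi^\dagger}\|_\infty$. In particular, $\epsilon_{\rm app}=0$ if the class contains the target. Neither $V$ nor $\lambda^\dagger$ is known to the algorithm.

**Remark 2.** If $\epsilon_{\rm app}\le1$, then $\theta^\circ$ automatically satisfies $\tau\ell_{\pi_{\theta^\circ}}\le B/2$ (Lemma 3), so parameters that violate this bound can be discarded. If the loss is $G$-Lipschitz in $\theta$ on a ball of radius $R$ in $\mathbb R^d$, take $\Theta$ to be an $\eta$-net. Then $\log|\Theta|\le d\log(1+2R/\eta)$, and $\epsilon_{\rm app}$ grows by at most $\tau G\eta$.

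### 5.1 Global Optimality for C-DCA

We first record the consequences of Assumption 3. Write $\pi^\circ=\pi_{\theta^\circ}$ and $f^\circ=f_{\theta^\circ,\lambda^\dagger}$.

**Lemma 3.** Under Assumptions 1 and 3,
$$\|A_{f^\circ}\|_\infty\le2H\epsilon_{\rm app},\qquad J_{f^\circ}(\bar\pi)\le v^\dagger+2H\epsilon_{\rm app},\qquad\mathrm{TV}(\pi^\dagger,\pi^\circ)\le\frac{H\epsilon_{\rm app}}{2\tau}.$$
If $\epsilon_{\rm app}\le1$, then also $\tau\ell_{\pi^\circ}\le B/2$.

Next, the multiscale sample detects any advantage whose $L^2$ norm exceeds roughly $N^{-1/2}$. Put $\xi=HB\iota\sqrt{L/N}$.

**Lemma 4.** With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies
$$|\hat J(f)-J_f(\bar\pi)|\le\xi,\qquad\|A_f\|_{L^2(\bar\nu)}-6\xi\le\hat R(f)\le\|A_f\|_\infty.$$

Combining these bounds with the certificate controls the first stage.

**Lemma 5.** Under Assumptions 1–3, on the event of Lemma 4,
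$$\mathrm{KL}(\pi^\dagger\|\hat\pi)\le\beta:=H\sqrt C\,(11\xi+4H\epsilon_{\rm app})/\tau.$$

Pinsker's inequality would bound the value errors of $\hat\pi$ only by $O(H\sqrt\beta)$. The second stage reduces them to $O(H\beta)$, which gives the main result.

**Theorem 1.** Let Assumption 1 hold, let $\kappa\le\varphi^2/(2H)$, and define
$$\epsilon_N=\frac{H^3\sqrt C}{\tau}\Big(24B\iota\sqrt{L/N}+10\,\epsilon_{\rm app}\Big).$$
With probability at least $1-\delta$, the following hold.

1. The output $\pi_{\rm out}$ satisfies $J_{g^i}(\pi_{\rm out})\ge0$ for all $i$. This needs neither Assumption 2 nor Assumption 3.
2. If Assumptions 2 and 3 hold and $\epsilon_N\le\kappa$, then $\pi_{\rm out}$ belongs to the class, and
$$J_r(\pi_{\rm out})\ge J_r(\pi^\dagger)-\kappa/2\ge J^*-\tau Hh_{\max}-(\Lambda+\tfrac12)\kappa.$$
3. Under the conditions of part 2, both policies executed during learning are feasible. These are $\bar\pi$ and the fair mixture of $\bar\pi$ and $\hat\pi$.

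In particular, let $\epsilon\le\varphi$, $\tau=\epsilon/(3Hh_{\max})$ and $\kappa=\epsilon\varphi/(12H)$, and suppose $\epsilon_{\rm app}\le\tau\kappa/(20H^3\sqrt C)$. Then C-DCA returns an $\epsilon$-optimal policy with zero violation from
$$\tilde O\left(\frac{C\,H^{14}h_{\max}^2\,(\log|\Theta|+I)^2}{\varphi^4\,\epsilon^4}\right)$$
rollouts.

**Remark 3.** For general $\tau$ and $\kappa$, the rate is $\tilde O(\tau^{-2}\kappa^{-2})$. At a fixed temperature, the target is therefore matched at the usual inverse-square rate. We have not optimized the powers of $H$ and $\varphi$.

C-DCA searches over the class. At the price of a larger polynomial, this search reduces to one supervised primitive. A *weighted loss oracle* takes pairs $x_k$ and real weights $w_k$ of either sign, and returns a minimizer of $\sum_kw_k\ell_{\pi_\theta}(x_k)$. For Shannon entropy, this is weighted log-likelihood maximization.

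**Theorem 2.** Let Assumptions 1–3 hold, and suppose
$$12B\sqrt{\iota/N}+4\epsilon_{\rm app}\le\frac{\delta\tau\kappa^2}{4CH^4}.$$
There is an algorithm that executes only $\bar\pi$, uses $2N^2+2N$ rollouts and makes $N$ oracle calls. With probability at least $1-\delta$, it returns a feasible policy in the class with reward at least $J_r(\pi^\dagger)-\kappa/2$.

### 5.2 Relation Between Compatibility and Universality

In this subsection $\Theta$ may be infinite.

**Theorem 3.**

(a) *Universality implies Assumption 3.* Use Tsallis entropy. If some $\theta$ satisfies $\|\pi_\theta-\pi^\dagger\|_\infty\le\epsilon_{bias2}\le\tau^2/(2B^2)$, then Assumption 3 holds with $\epsilon_{\rm app}=5B^3\epsilon_{bias2}/\tau^2$.

(b) *Uniform compatibility implies Assumption 3.* Use Shannon entropy and $\Theta=\mathbb R^d$. Let $\pi_0$ be uniform, and let each $\log\pi_\theta(a|s)$ be $M$-smooth in $\theta$. Suppose that every $\theta$ admits $\omega$ with $\|\omega\|\le W$ and
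$$\big\|\omega^\top\nabla\log\pi_\theta-A^{\pi_\theta}_{r_{\lambda^\dagger}}\big\|_\infty\le\sqrt{\epsilon_{bias}}.$$
Then Assumption 3 holds for every $\epsilon_{\rm app}>\sqrt{\epsilon_{bias}}$, with $\|\theta^\circ\|\le W/\tau$.

(c) Neither compatibility nor universality implies the other. Assumption 3 can hold with $\epsilon_{\rm app}=0$ while both fail by a constant.

**Remark 4.** Bai et al. (2023) measure compatibility in $L^2$ under the optimal occupancy measure. Part (b) needs the uniform norm. Part (c) holds for either norm.

## 6 Lower Bounds

Call an algorithm *successful* on a family of CMDPs if, on every member, it outputs with probability at least $2/3$ a feasible policy with reward at least $J_r(\pi^\dagger)-\epsilon$. Every feasible $\epsilon$-optimal policy qualifies. The algorithm may be fully adaptive and may violate the constraints while learning. Its output may be history dependent and need not lie in the class.

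**Theorem 4.** Let $D\ge1$ be an integer, $0<\epsilon\le1/240$, $0\le\kappa\le\epsilon$ and $\tau\le1/(10D^2\log(8D))$. Use Shannon entropy. There are three families of finite CMDPs with two actions, $I=2D+1$, $H=2D+4$, and a uniform baseline with $\varphi=1/16$. Each comes with a known class of $2^D$ policies that contains the target. A successful algorithm using at most $n$ rollouts must satisfy the following.

(a) In the first family, Assumption 2 holds with $C=32$. Even with restarts,
$$n+1>\min\left\{\frac{2^D}{16},\ \frac{10^{-6}}{D^3\log^2(8D)\,\tau^2\epsilon^2}\right\}.$$

(b) In the second family, Assumption 2 holds with $C=32$. Without restarts, $n+1>2^D/16$.

(c) In the third family, each instance has coverability at most 8: some distribution $\mu$ satisfies $\nu^\pi\le8\mu$ for every $\pi$. Even with restarts, $n+1>2^D/16$.

**Remark 5.** For small $\epsilon$, take $D=\lceil5\log_2(1/\epsilon)\rceil$ and choose $\tau,\kappa$ as in Theorem 1. Then $H$, $I$ and $\log|\Theta|$ are $O(\log(1/\epsilon))$, and $C$ and $\varphi$ are constants. Theorems 1 and 4(a) give the rate $\tilde\Theta(\epsilon^{-4})$.

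Taking $\tau=2^{-D}$ instead makes the bound in (a) exponential. So it is not enough for the class to contain some covered, feasible, near-optimal policy. The temperature must be at least inverse polynomial.

## 7 Conclusion

Given restarts and a safe covering baseline, zero constraint violation requires the policy class to represent only one policy. The minimax rate under this condition is $\tilde\Theta(\epsilon^{-4})$, and both restarts and coverage are necessary.

The main limitation is computational: we do not show that the optimization over the class runs in polynomial time. Our rate lower bound also uses logarithmically many constraints. The optimal exponent for a fixed number of constraints, and the optimal dependence on $H$, remain open.

## Appendix A: Proofs of the Structural Lemmas

### A.1 Proof of Lemma 1

We use regularized dynamic programming (Geist et al. 2019). For each $\lambda$, the map
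$$V\mapsto\max_p\big\{\langle p,(r_\lambda+\gamma PV)(s,\cdot)\rangle+\tau h(p)\big\}$$
is a $\gamma$-contraction on bounded measurable functions. Let $V_\lambda$ be its fixed point and $\pi^\lambda$ the maximizing policy.

The maximizer is interior, because $\partial_ah\to\infty$ as $p_a\to0$. Also, $\ell(p,a)-\partial_ah(p)$ does not depend on $a$. The first-order condition therefore says that $r_\lambda+\gamma PV_\lambda+\tau\ell_{\pi^\lambda}$ is constant in $a$. Averaging under $\pi^\lambda$ identifies the constant:
$$r_\lambda+\tau\ell_{\pi^\lambda}=V_\lambda-\gamma PV_\lambda.$$
By (2) and (3),
$$\Psi(\lambda):=\mathbf E_\rho V_\lambda=\max_\pi\{J_{r_\lambda}(\pi)+\tau\mathcal H(\pi)\},\tag{6}$$
and $\pi^\lambda$ attains the maximum.

Thus $\Psi$ is convex, with subgradient $(J_{g^i}(\pi^\lambda)-\kappa)_i$. Since $V_\lambda$ is Lipschitz in $\lambda$ and $h$ is strongly concave, $\pi^\lambda$ is continuous in $\lambda$, uniformly over states. The subgradient is therefore continuous, so it is the gradient.

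For $\lambda\ge0$, the baseline gives $\Psi(\lambda)\ge\|\lambda\|_1\varphi/2$, while $\Psi(0)\le2H$. Hence $\Psi$ has a minimizer $\lambda^\dagger$ over $\lambda\ge0$, and $\|\lambda^\dagger\|_1\le\Lambda$. The minimizers are exactly the $\lambda\ge0$ satisfying
$$J_{g^i}(\pi^\lambda)\ge\kappa,\qquad\lambda_i\big(J_{g^i}(\pi^\lambda)-\kappa\big)=0\qquad\forall i.\tag{7}$$
By (6) and (7), $\pi^\dagger=\pi^{\lambda^\dagger}$ solves (4), and (5) holds with $V^\dagger=V_{\lambda^\dagger}$.

Finally, let $\pi$ be any feasible policy for the original problem. By (2), (5) and $\ell\ge0$,
$$J_r(\pi)-\Lambda\kappa\le J_{r_{\lambda^\dagger}}(\pi)\le v^\dagger\le J_r(\pi^\dagger)+\tau Hh_{\max}.\qquad∎$$

### A.2 Proof of Lemma 2

By (1), the right side of the lemma equals
$$J_f(\pi^\dagger)=J_r(\pi^\dagger)+\sum_i\lambda_i\big(J_{g^i}(\pi^\dagger)-\kappa\big)+\tau J_{\ell_{\pi_\theta}}(\pi^\dagger).$$
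The sum is nonnegative. Apply (3) to the last term and use $v^\dagger=J_r(\pi^\dagger)+\tau\mathcal H(\pi^\dagger)$. ∎

### A.3 Proof of Lemma 3

Write $f^\circ=V-\gamma PV+e$ with $\|e\|_\infty\le\epsilon_{\rm app}$. By (2), $A_{f^\circ}=A_e$, which gives the first bound. Likewise $J_{f^\circ}(\bar\pi)\le J_{f^\circ}(\pi^\circ)+2H\epsilon_{\rm app}$, and $J_{f^\circ}(\pi^\circ)\le v^\dagger$ by (6). This gives the second.

Put $\phi=\tau(\ell_{\pi^\circ}-\ell_{\pi^\dagger})$ and $T=\mathrm{TV}(\pi^\dagger,\pi^\circ)$. By (5), $\phi-e$ has the form in (2). Applying (3) and Pinsker's inequality in both directions,
$$4\tau T^2\le J_\phi(\pi^\dagger)-J_\phi(\pi^\circ)=J_e(\pi^\dagger)-J_e(\pi^\circ)\le2H\epsilon_{\rm app}T.$$
This gives the third bound.

For the last claim, note that $\tau\ell_{\pi^\circ}=V-Q$ with $Q=r_{\lambda^\dagger}-e+\gamma PV$. Averaging under $\pi^\circ$ shows that $V$ is the value of $\pi^\circ$ for the reward $r_{\lambda^\dagger}-e+\tau h(\pi^\circ(\cdot|s))$. This reward is bounded by $\frac32(\Lambda+2)$ in absolute value. Hence $|V|,|Q|\le B/4$. ∎

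## Appendix B: Analysis of the First Stage

### B.1 Proof of Lemma 4

Fix $f\in\mathcal F$. By Hoeffding's inequality, each of the bounds
$$|\hat J(f)-J_f(\bar\pi)|\le c_L,\qquad|\hat A_f(x)-A_f(x)|\le c_j\quad(x\in X_j)\tag{8}$$
fails with probability at most $2e^{-\iota}$.

For each $j$, we also claim that, except with probability $e^{-\iota}$,
$$\bar\nu\Big(|A_f|>\max_{x\in X_j}|A_f(x)|\Big)\le p_j:=\iota2^j/N.\tag{9}$$
This is trivial if $p_j\ge1$. Otherwise, choose $y$ with $\bar\nu(|A_f|>y)\le p_j\le\bar\nu(|A_f|\ge y)$. Then (9) can fail only if $X_j$ misses $\{|A_f|\ge y\}$. That has probability at most $(1-p_j)^{N/2^j}\le e^{-\iota}$.

There are at most $2N$ sampled pairs, and $|\mathcal F|\le|\Theta|(1+\Lambda N)^I$. The total failure probability is thus at most $|\mathcal F|(4N+L+3)e^{-\iota}\le\delta/2$.

Assume (8) and (9). Since $L\iota\ge4$, we have $c_L\le\xi$. By (8), $\hat R(f)\le\|A_f\|_\infty$, and $|A_f(x)|\le\hat R(f)+2c_j$ on $X_j$.

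Put $Y=(|A_f|-\hat R(f))_+$. Then $Y\le2HB\le c_0$, and (9) gives $\bar\nu(Y>2c_j)\le p_j$. Therefore
$$\mathbf E_{\bar\nu}Y^2\le4c_L^2+\sum_{j=1}^L4c_{j-1}^2p_j=(4+8L\iota)c_L^2\le9L\iota c_L^2=36\xi^2.$$
The triangle inequality in $L^2(\bar\nu)$ completes the proof. ∎

### B.2 Proof of Lemma 5

Assumption 2 gives $\mathbf E_{\nu^{\pi^\dagger}}A_f\le\sqrt C\,\|A_f\|_{L^2(\bar\nu)}$. By Lemmas 2 and 4, every $f_{\theta,\lambda}\in\mathcal F$ satisfies
$$U(f_{\theta,\lambda})\ge v^\dagger+\tau\,\mathrm{KL}(\pi^\dagger\|\pi_\theta)-7H\sqrt C\,\xi.$$

Round $\lambda^\dagger$ down to the grid. This changes $f^\circ$ by at most $3I/(2N)\le\xi/H$. It therefore changes $J_{f^\circ}(\bar\pi)$ by at most $\xi$, and $A_{f^\circ}$ by at most $2\xi$. By Lemmas 3 and 4,
$$\min_{\mathcal F}U\le v^\dagger+(1+H\sqrt C)(2H\epsilon_{\rm app}+2\xi)\le v^\dagger+4H\sqrt C\,(H\epsilon_{\rm app}+\xi).$$
Combining the two displays proves the lemma. ∎

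## Appendix C: Proofs of Theorems 1 and 2

### C.1 Analysis of Constraint

Condition on Stage 1. Let $\mu_i(\theta)=\mathbf E[W_\theta m_i]$, with $m_i$ evaluated at the last pair, and let $\zeta=\sqrt{8\iota/N}$. The summands in step 5 lie in $[0,4]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
$$\mu_i(\theta)-2\zeta\le\hat\mu_i(\theta)\le\mu_i(\theta)\le\mathbf E_{\nu^{\pi_\theta}}m_i\tag{10}$$
for all $\theta$ and $0\le i\le I$. The last inequality holds because clipping only lowers the weight and $m_i\ge0$.

Thus $\hat\mu_i(\theta)\ge1/2$ implies $J_{g^i}(\pi_\theta)\ge0$. The fallback $\bar\pi$ is also feasible, which proves part 1.

For the remaining parts, work also on the event of Lemma 4. Since $2\zeta\le\xi$ and $\tau\le1$,
$$\beta+\frac{H\epsilon_{\rm app}}{2\tau}+2\zeta\le\frac{\epsilon_N}{2H}\le\frac{\kappa}{2H}.\tag{11}$$
By Lemma 5 and Pinsker's inequality,
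$$J_{g^i}(\hat\pi)\ge\kappa-2H\sqrt{\beta/2}\ge-\sqrt{H\kappa}\ge-\varphi.$$
So the fair mixture of $\hat\pi$ and $\bar\pi$ is feasible, which proves part 3.

### C.2 Analysis of Objective

Let $w$ and $w^\circ$ be the rollout likelihood ratios of $\pi^\dagger$ and $\pi^\circ$ with respect to $\hat\pi$. Pointwise,
$$\min\{2,w^\circ\}\ge w-(w-2)_+-(w-w^\circ)_+.$$

We have $(w-2)_+\le w\log w-w+1$. Indeed, the right side is nonnegative, and $w\log w-2w+3\ge3-e>0$. Hence
$$\mathbf E_{\hat\pi}(w-2)_+\le\mathrm{KL}(\pi^\dagger\|\hat\pi)\le\beta.$$
Also $\mathbf E_{\hat\pi}(w-w^\circ)_+=\mathrm{TV}(\pi^\dagger,\pi^\circ)$. Since $m_i\in[0,1]$, Lemma 3, (10) and (11) give
$$\hat\mu_i(\theta^\circ)\ge\mathbf E_{\nu^{\pi^\dagger}}m_i-\frac{\kappa}{2H},\qquad0\le i\le I.$$

For $i\ge1$ the right side is at least $1/2$, so $\theta^\circ$ is admissible in step 6. Therefore
$$J_r(\pi_{\rm out})\ge H\hat\mu_0(\theta^\circ)\ge J_r(\pi^\dagger)-\kappa/2.$$
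Lemma 1 completes part 2.

With the stated $\tau$ and $\kappa$, the optimality gap is at most $\epsilon/3+\epsilon/3+\epsilon/24$. The approximation term in $\epsilon_N$ is at most $\kappa/2$. The statistical term is at most $\kappa/2$ once $N\ge48^2CH^6B^2\iota^2L/(\tau\kappa)^2$. Substituting $B=O(H^2/\varphi)$ gives the sample bound. ∎

### C.3 Proof of Theorem 2

**Algorithm.** Form $\hat J$ from $N$ rollouts. Draw $x_1,\dots,x_N\sim\bar\nu$, and form each $\hat A_f(x_n)$ from $N$ pairs of restarts. For $w\in[0,C]^N$, define
$$\Gamma(f,w)=\hat J(f)+\frac HN\sum_nw_n\hat A_f(x_n).$$
For $k=1,\dots,N$, let $f_k=f_{\theta_k,\lambda_k}$ minimize $\Gamma(\cdot,w^k)$ over $\theta\in\Theta$ and $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$. Since $\Gamma$ is linear in $f$, this takes one oracle call and one linear minimization over a simplex. Update $w^k$ by projected gradient ascent on $\Gamma(f_k,\cdot)$. Output $\pi_{\theta_k}$ for a uniformly random $k$.

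**Regret.** Put $c=2HB\sqrt{\iota/N}$. The box has diameter $C\sqrt N$, and the gradients have norm at most $2H^2B/\sqrt N$. With the standard step size, the average regret is at most their product divided by $\sqrt N$ (Zinkevich 2003). This is at most $CHc$.

**Concentration.** Let $w^*_n=(d\nu^{\pi^\dagger}/d\bar\nu)(x_n)\in[0,C]$. Apply Hoeffding's inequality for each $\theta$ and each of the $I+1$ vertices of the simplex, and extend by linearity. With probability at least $1-\delta/2$, every $f$ satisfies
$$|\hat J(f)-J_f(\bar\pi)|\le c,\qquad\max_n|\hat A_f(x_n)-A_f(x_n)|\le c,$$
$$\Big|\frac1N\sum_nw_n^*\hat A_f(x_n)-\mathbf E_{\nu^{\pi^\dagger}}A_f\Big|\le2Cc.$$

**Conclusion.** Lemma 2 now gives
$$\Gamma(f_k,w^*)\ge v^\dagger+\tau\,\mathrm{KL}(\pi^\dagger\|\pi_{\theta_k})-3CHc.$$
Lemma 3 gives
$$\Gamma(f_k,w^k)\le\Gamma(f^\circ,w^k)\le v^\dagger+4CH^2\epsilon_{\rm app}+2CHc.$$
Together with the regret bound, these yield
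$$\frac1N\sum_k\mathrm{KL}(\pi^\dagger\|\pi_{\theta_k})\le\frac{6CHc+4CH^2\epsilon_{\rm app}}{\tau}\le\frac{\delta\kappa^2}{4H^2}.$$
By Markov's and Pinsker's inequalities, the output is within total variation $\kappa/(2H)$ of $\pi^\dagger$, except with probability $\delta/2$. Its constraint values then differ from those of $\pi^\dagger$ by at most $\kappa$, and its reward by at most $\kappa/2$. ∎

## Appendix D: Proof of Theorem 3

**(a)** Lemma 3, applied to the target itself, gives $\tau\ell_{\pi^\dagger}\le B/2$. Since $\ell(p,a)\ge2/\sqrt{p_a}-2$, every action has probability at least $p_0=\tau^2/B^2$ under $\pi^\dagger$. In particular, $|\mathcal A|\le1/p_0$. All probabilities on the segment between $\pi^\dagger$ and $\pi_\theta$ are at least $p_0/2$. The mean value theorem gives
$$\|\ell_{\pi_\theta}-\ell_{\pi^\dagger}\|_\infty\le\epsilon_{bias2}\big[(p_0/2)^{-3/2}+|\mathcal A|(p_0/2)^{-1/2}\big]\le5\epsilon_{bias2}\,p_0^{-3/2}.$$
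Multiply by $\tau$ and use (5).

**(b)** The argument is an approximate version of the fact that the NPG flow follows the entropy regularization path (Müller and Cayci 2024). Start from $\theta_0=0$ and take $K$ steps $\theta_{k+1}=\theta_k+\omega_k/(\tau K)$, where $\omega_k$ is the assumed vector at $\theta_k$. Then $\|\theta_K\|\le W/\tau$.

Let $V_k$ be the value function of $\pi_{\theta_k}$ for the reward $r_{\lambda^\dagger}$. Its advantage is $r_{\lambda^\dagger}+\gamma PV_k-V_k$. Summing the Taylor expansions of $\log\pi_{\theta_{k+1}}$ gives
$$\tau\log\pi_{\theta_K}+\tau\log|\mathcal A|=\frac1K\sum_{k<K}\big(r_{\lambda^\dagger}+\gamma PV_k-V_k\big)+e,$$
where $\|e\|_\infty\le\sqrt{\epsilon_{bias}}+MW^2/(2\tau K)$.

With $V=\frac1K\sum_kV_k+\tau H\log|\mathcal A|$, this reads $f_{\theta_K,\lambda^\dagger}+\gamma PV-V=-e$. Take $K$ large.

**(c)** Take one state and $g\equiv1$. The first action has reward 1 and the others have reward 0.

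- The class $\pi_\theta\propto(e^\theta,1,1)$ has score equal to the advantage, so it is exactly compatible. It stays at distance at least $1/2$ from the policy $(0,1,0)$.
- The class $\pi_\theta\propto(e^{\theta^3},1)$ is dense in all two-action policies. At $\theta=0$ its score vanishes, while the advantages are $\pm1/2$.
- The class $\pi_\theta\propto(e^{\theta^3},1,1)$ fails both conditions for the same reasons. It contains the target, which by symmetry gives equal mass to the last two actions. ∎

## Appendix E: Proof of Theorem 4

Each instance hides a path $u\in\{0,1\}^D$ in a binary tree. One constraint forces a near-optimal policy to find rewarding leaves, but has multiplier zero. The other constraints steer the target along $u$.

### E.1 Construction

Put
$$p=20\epsilon\le\tfrac1{12},\qquad\alpha=\tau D\log(8D)\le\tfrac1{10D},\qquad\sigma=\tfrac{8D}{8D+1}.$$
Note that $\sigma^D\ge7/8$. The constraints are indexed by $0$ and by the pairs $(t,a)\in[D]\times\{0,1\}$. Call $(t,u_t)$ *active* and $(t,1-u_t)$ *inactive*.

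There is an absorbing sink with zero payoffs, and every other state occurs at one fixed time. To *pay* $x$ to a constraint at time $t$ means to add $\gamma^{-t}x$ to its function. Here $\gamma^{-t}\le2$ for $t\le D+2$.

The three families share the following structure.

- At time 0, the action *stop* pays $1/4$ to every constraint and leads to the sink. The action *go* earns reward 1, the only reward in the CMDP. It enters a binary tree with probability $p$, and otherwise leads to the sink. Both actions subtract a constant $b_0$ from constraint 0 and a constant $b$ from every other constraint.
- At time $t\in[D]$, action $a$ moves to child $a$ and pays $\alpha$ to constraint $(t,a)$.
- A leaf, reached at time $D+1$, carries a bit $z$ and pays $z/2$ to constraint 0. The leaf at the end of path $u$ has $z=1$. At the other leaves, $z$ is a fair bit. A leaf leads to the sink unless stated otherwise.

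In families (a) and (b), all leaf bits are drawn independently on entry to the tree. The latent state of a node is its depth together with its labelled subtree; it does not record the path taken. In family (c), the latent state records only the depth and whether the path has followed $u$. There, $z$ is drawn on arrival at the leaf.

Each family subsidizes the inactive constraints in its own way.

- **(a)** The initial state is a visible vector of $2D$ independent signs $y_{t,a}$, and it pays $y_{t,a}/4$ to constraint $(t,a)$. Active coordinates have mean 0, and inactive ones have mean $4p\alpha$.
- **(b)** Each leaf has a second bit $z'$. It equals 1 at leaf $u$ and is an independent fair bit elsewhere. The leaf moves to a payment state $(t,a)$ with probability $1/(4D)$ if $(t,a)$ is active, and $z'/(2D)$ if it is inactive. The remaining probability goes to the sink. Payment state $(t,a)$ pays $1/2$ to constraint $(t,a)$ and leads to the sink.
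- **(c)** Leaf $u$ pays $2\alpha$ to every inactive constraint.

Finally, split every latent tree state into $K$ identical copies, and draw a uniform copy at each arrival. At each depth, name all copies by a uniformly random bijection, which is part of the instance. In the tree, the agent sees only the depth, the name and the payoffs.

### E.2 Verification of the Assumptions

**The target.** Set $\lambda_{t,u_t}=\gamma^t/D$ and all other multipliers to zero, so that $\|\lambda\|_1\le1$. Hidden information in the tree affects only payments to constraints with multiplier zero. Hence $V_\lambda$ at a tree state depends only on its depth, and is the same for every $u$.

At time $t$, the action gap in favour of $u_t$ is $\alpha/D=\tau\log(8D)$. So $\pi^\lambda$ plays $u_t$ with probability $\sigma$. At time 0, the gap in favour of *go* is at least $1-\|\lambda\|_1/4\ge3/4$, because later payments are nonnegative. This gap depends on neither $u$ nor $y$. Thus *go* has a fixed probability $q\ge7/8$. Elsewhere the policy is uniform.

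Call this policy $\pi_u$. The class $\{\pi_u:u\in\{0,1\}^D\}$ does not depend on the instance.

Choose $b_0$ and $b$ so that constraint 0 and the active constraints equal $\kappa$ under $\pi_u$:
$$b_0=\frac{1-q+qp(1+\sigma^D)}4-\kappa,\qquad b=\frac{1-q}4+qp\alpha\sigma-\kappa.$$
In family (b), add $qp/(8D)$ to $b$. These constants do not depend on $u$, and all constraint functions lie in $[-1,1]$.

At the internal nodes, an inactive constraint collects at most $qp\alpha$ less than an active one. Its extra subsidy is $p\alpha$ in (a), $qp\sigma^D/(8D)$ in (b), and $2qp\alpha\sigma^D$ in (c). Each of these is at least $qp\alpha$. So (7) holds, and $\pi_u$ is the target.

**The Slater condition.** Under the uniform policy, constraint 0 is at least
$$\frac18+\frac p8-b_0\ge\frac3{32}-\frac{3p}8\ge\frac1{16}.$$
Every other constraint is at least $\frac18-b\ge\frac1{16}$.

**Coverage in (a) and (b).** Let $\mathsf U_t$ be the law of a subtree at time $t$ with all bits fair. Fixing the bits of one leaf gives a law at most $4\mathsf U_t$.

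Condition on entering the tree. At time 1, both policies have the same state law. For $2\le t\le D+1$, the law under $\pi_u$ is at most $4\mathsf U_t$. The law under the uniform policy is at least $\mathsf U_t/2$, since that policy has left $u$ with probability at least $1/2$.

The entry probability and the current action each contribute a further factor of at most 2. This gives a ratio of at most 32, which the payment states inherit from the leaves. At the initial states and the sink, the ratio is at most 2.

**Coverability in (c).** At each time there are at most four latent states, including the sink. Let $\mu_t$ choose one of them, one of its copies and an action, all uniformly. Then $\mu=(1-\gamma)\sum_t\gamma^t\mu_t$ satisfies $\nu^\pi\le8\mu$ for every $\pi$.

### E.3 A Successful Policy Must Find Leaves with $z=1$

Run a policy $\pi$ for one episode without random stopping. Let $Z=2z-1$ if it reaches a leaf, and $Z=0$ otherwise. Put $\Delta=\mathbf EZ$. The probability of *go* is $x=J_r(\pi)$, and
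$$4J_{g^0}(\pi)=4\kappa+(q-x)(1-p)+\Delta-qp\sigma^D.$$
If $\pi$ is feasible and $x\ge q-\epsilon$, then
$$\Delta\ge qp\sigma^D-5\epsilon\ge\tfrac34p-\tfrac14p=p/2.\tag{12}$$

### E.4 Information Bound

Draw $u$ and the naming bijections uniformly. Run the algorithm, and then run two independent episodes of its output, with values $Z_1$ and $Z_2$. Then $\mathbf E\Delta^2=\mathbf E[Z_1Z_2]$.

**Removing the names.** The experiment makes at most $m=(n+2)(D+1)$ arrivals at tree states. Reveal the bijections only as needed. Unless a copy is drawn twice, each new name is uniform among the unused names at its depth, whatever the latent state. The experiment can therefore be coupled with an *ideal* one, in which names are independent and uniform. The coupling fails with probability at most $2m^2/K$. Below, $o(1)$ refers to $K\to\infty$.

In the ideal experiment, define a guess $\hat u$ as follows. Draw one more initial state and simulate the output policy, letting entry to the tree succeed. Let $\hat u$ be the path played, or an arbitrary path if the policy stops.

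Given $u$ and the learning transcript, $Z_1$ and $Z_2$ are independent. A leaf other than $u$ has a fair bit that is independent of the path chosen. So each $Z_k$ has conditional mean equal to the probability of reaching leaf $u$. This is at most $p$ times the conditional probability that $\hat u=u$. By (12) and Markov's inequality,
$$\Pr(\text{success})\le\frac{4\,\mathbf E\Delta^2}{p^2}\le4\Pr(\hat u=u)+o(1).\tag{13}$$

**Bounding the guess.** Consider a *null* experiment that does not depend on $u$. All signs $y$ and all bits $z$ are fair. In (b), each payment state follows a leaf with probability $1/(4D)$. In (c), no subsidy is paid.

First suppose that the signs $y$ are fair in the ideal experiment too. It can then be coupled with the null experiment until the first visit to a leaf along path $u$. For (a) and (c) this is immediate, even with restarts. For (b), the absence of restarts means that each tree is traversed once. At a leaf other than $u$, the unobserved bit $z'$ is then fresh, so every payment state has probability $1/(4D)$.

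Each rollout visits at most one leaf. Counting the final guess, the null experiment tries at most $n+1$ paths, all chosen independently of $u$. With fair signs, it follows that $\Pr(\hat u=u)\le(n+1)2^{-D}$.

In (a), it remains to restore the bias in the $n+1$ initial states. A sign with mean $\mu$ has KL divergence at most $\mu^2$ from a fair sign. By Pinsker's inequality, the probability changes by at most
$$\sqrt{(n+1)D(4p\alpha)^2/2}=\sqrt{3200\,(n+1)\,D^3\log^2(8D)\,\tau^2\epsilon^2}.$$

Suppose $n$ violates the bound claimed in the theorem. Then $(n+1)2^{-D}\le1/16$, and in (a) the last display is also at most $1/16$. By (13), the average success probability is at most $1/2+o(1)$. For $K$ large enough, some instance therefore has success probability below $2/3$. ∎
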